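# Near-Optimal Sparsity from SWAP Steps. Analysis and Applications to Laplace-Kernel SVM Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe (FW) methods are used to train kernel machines largely because their solutions are sparse. The standard guarantee, $O(1/\varepsilon)$ support vectors for accuracy $\varepsilon$, describes the worst dataset. It does not compare the computed model with the smallest model of the same quality on the dataset at hand.

We prove such a comparison for the two-coordinate SWAP step. We consider concave quadratic problems with sign constraints and an optional sum constraint, including the duals of hard-margin and $L_2$-loss Support Vector Machines (SVMs). For the Laplace kernel, SWAP steps with a decreasing penalty on the support size come within $\varepsilon$ of the best objective value attainable with $n$ non-zero coordinates, while using only $O(n\log^3 2n)$ of them. The number of steps is nearly linear in $n$ and logarithmic in $1/\varepsilon$. The data are arbitrary, and the constants do not depend on the number of points, their dimension, their spacing, the bandwidth or the regularization. In fixed dimension, $O(n)$ non-zero coordinates suffice.

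The result extends, with another power of the logarithm, to all Matérn kernels of order $\sigma<1$. It rests on the fact that every local optimum of the penalized problem is nearly as sparse as possible. We show that in unbounded dimension this fact fails for every $\sigma\ge1$ and for the Gaussian kernel.

## 1 Introduction

We study sparse solutions of the problem

$$
\underset{\alpha\in\mathbb R^m}{\text{maximize}}\quad g(\alpha)=b^T\alpha-\alpha^TK\alpha
\qquad\text{subject to}\quad \alpha_i\in J_i\ \ \forall i,\qquad \sum\nolimits_i\alpha_i=s. \tag{1}
$$

Here $K$ is a kernel matrix, $b$ is arbitrary, and each $J_i$ is $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. The equality constraint may be omitted. With $J_i=[0,\infty)$ and $s=1$ the feasible set is the unit simplex.

**Sparse Solutions and Focus of this Paper.** Let $g_n$ be the supremum of $g$ over feasible points with at most $n$ non-zero coordinates. The cost of storing and evaluating a kernel model is proportional to this number, so the sequence $g_n$ describes the best trade-off available on a given dataset. We ask whether a simple training method can follow it.

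Our starting point is the SWAP method of Allende, Frandi, Ñanculef and Sartori [1]. It combines FW steps with transfers of weight between two examples, and chooses between them by the improvement actually obtained. Its second-order variant measures a difference of gradient entries against the distance between the two examples in feature space. We show that this distance also controls sparsity.

**Applications to SVM Learning.** FW methods on the simplex reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ support vectors, which is optimal in the worst case [2, 3]. Away and pairwise steps give linear convergence [1, 4] and often smaller models in practice [5], but these results do not compare the support with the best possible one.

Such comparisons are known for greedy selection under restricted condition numbers [6, 7, 8]. Kernel matrices have no uniform bound on these numbers, since two nearby examples already give a nearly singular block. For general least-squares problems, even a polylogarithmic increase of the support cannot be guaranteed in polynomial time, under a standard complexity assumption [9].

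**Contributions.** Suppose that $K$ comes from a Matérn kernel of order $0<\sigma<1$, with an optional ridge term, and that $g$ is bounded above on the feasible set. The Laplace kernel $e^{-|x-x'|}$ has $\sigma=1/2$. We prove the following for every finite dataset in every dimension (Proposition 4).

1. Suppose no SWAP step improves $g(\alpha)-\tau\|\alpha\|_0$, where $\tau>0$. Then, for every $n$, either $g(\alpha)>g_n$ or $\alpha$ has $O(n\log^{2+2\sigma}2n)$ non-zero coordinates.
2. A method that uses only SWAP steps, and does not know $n$, reaches the value $g_n-\varepsilon$ with a support of this size. It takes $n\operatorname{polylog}(2n)$ steps per digit of accuracy.
3. In fixed dimension, the logarithmic factors can be replaced by constants.

To our knowledge, no guarantee of this kind was known for these kernels on arbitrary multivariate data. The main tool is an inequality of independent interest (Lemma 3). A bounded $\sigma$-Hölder function on $M$ points, which is non-zero at only $n$ of them, has an interpolant of squared kernel norm $O(n\log^{1+\sigma}2M)$, whatever the dimension.

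We also show that fully corrective FW has no such guarantee, even for the Laplace kernel (Proposition 1). Finally, $\sigma<1$ is the exact range of Matérn orders for which the first statement holds in all dimensions (Proposition 5).

**Organization.** Section 2 introduces the kernels and examines the sparsity of FW. Section 3 presents the method and Section 4 its analysis. Section 5 discusses related results, and Section 6 concludes. The interpolation inequalities are proved in the Appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$, $e_i$ for the canonical basis vectors, $\|\alpha\|_0$ for the number of non-zero coordinates, and $|\cdot|$ for the Euclidean norm. The optimal value of (1) is $g^*$. The notation $A\lesssim B$ hides a constant depending only on $\sigma$, unless stated otherwise. Computations are in exact arithmetic.

## 2 Kernels and Frank-Wolfe Methods

### 2.1 Matérn Kernels

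The Matérn kernel of order $\sigma>0$ is the mixture of Gaussian kernels

$$
k(x,x')=\frac{2}{\Gamma(\sigma)}\int_0^\infty t^{2\sigma-1}e^{-t^2}\,e^{-|x-x'|^2/(4t^2)}\,dt. \tag{2}
$$

A bandwidth parameter can be absorbed by rescaling the data. We have $0<k\le1$ and $k(x,x)=1$. For $\sigma<1$, the inequality $1-e^{-z}\le\min(1,z)$ gives

$$
1-k(x,x')\lesssim|x-x'|^{2\sigma}. \tag{3}
$$

Given any points $x_1,\dots,x_m\in\mathbb R^d$, we consider the matrices

$$
K_{ij}=k(x_i,x_j)+\kappa+\lambda\delta_{ij},\qquad \kappa\in\{0,1\},\quad\lambda\ge0. \tag{4}
$$

### 2.2 Sparsity of the FW Solutions

A FW method on the simplex adds the coordinate with the largest gradient entry. The fully corrective variant then maximizes $g$ on the face spanned by the selected coordinates. This rule can overlook a valuable example that lies close to a selected one.

**Proposition 1.** *For every $N\ge2$ there is a problem on the simplex with the Laplace kernel on which fully corrective FW, started at a best vertex, reaches $N+1$ non-zero coordinates while its value is still below $g_2$.*

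*Proof.* Put $w=1/(4N)$ and $\delta=w^2$. Take $N+2$ points at mutual distance $\ln2$, except that $k(x_1,x_2)=1-\delta$. They exist: start from a regular simplex on $x_1,x_3,\dots,x_{N+2}$, and obtain $x_2$ by rotating $x_1$ about the affine hull of the other points. With $\kappa=\lambda=0$, choose $b$ so that, up to an additive constant,

$$
g(e_1+\nu)=2\delta\nu_2+w\sum_{i\ge3}\nu_i-\tfrac12(\nu_1+\nu_2)^2+2\delta\nu_1\nu_2-\tfrac12\sum_{i\ge3}\nu_i^2
$$

whenever $\sum_i\nu_i=0$. Then $e_1$ is a best vertex, and $(e_1+e_2)/2$ has value $\delta/2$.

On the face spanned by index $1$ and $q$ indices $i\ge3$, the optimum gives weight $a=w/(q+1)$ to each of the latter. Its value is $qw^2/(2q+2)<\delta/2$. In the displayed formula, the partial derivative at this point is $w-a$ on the face, $w$ at an unused index $i\ge3$, and at most $w-a+2\delta$ at index $2$. Since $a>2\delta$ for $q<N$, the method selects all $N$ indices $i\ge3$ first. ∎

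## 3 The Penalized SWAP Method

### 3.1 Main Construction

If (1) has the equality constraint, put $O=\emptyset$. Otherwise put $O=\{0\}$ and let $e_0$ be the zero vector. A *SWAP step* is a move between feasible points of the form

$$
\alpha\ \to\ \alpha+t(e_i-e_j),\qquad i,j\in[m]\cup O.
$$

Write $u=\nabla g(\alpha)$, with $u_0=0$. The step changes the objective by

$$
t(u_i-u_j)-t^2D_{ij}^2,\qquad\text{where}\quad D_{ij}^2=(e_i-e_j)^TK(e_i-e_j). \tag{5}
$$

Since $K$ is positive semidefinite, $D$ is a pseudometric.

We charge a price $\tau>0$ for each non-zero coordinate and set

$$
\Phi_\tau(\alpha)=g(\alpha)-\tau\|\alpha\|_0.
$$

The method uses a non-increasing tolerance $\theta(N)\in(0,1/256]$, specified in (7) below.

**Definition 1.** A feasible point $\alpha$ is *$\tau$-stable* if no SWAP step increases $\Phi_\tau$ by more than $\theta(\|\alpha\|_0)\,\tau$.

In particular, a point at which no SWAP step increases $\Phi_\tau$ is $\tau$-stable.

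**Algorithm 1 (penalized SWAP).**

1. Start from a feasible $\alpha_0$ of smallest support, so that $\|\alpha_0\|_0\le1$. Let $\delta_0$ be the largest increase of $g$ given by a SWAP step. If $\delta_0=0$, stop, as $\alpha_0$ is optimal. Otherwise set $\tau=\tau_0=\delta_0/\theta(\|\alpha_0\|_0)$.
2. Find a SWAP step that maximizes $\Phi_\tau$.
3. If it increases $\Phi_\tau$ by more than $\theta(\|\alpha\|_0)\tau$, perform it. Otherwise replace $\tau$ by $\tau/2$. Return to step 2.

Each pair has only three candidate step sizes: the exact line-search value on the feasible interval, and the two values that make one of the coordinates zero. An iteration therefore takes $O(m^2)$ operations, given $K$. On the simplex, one index of the pair must be in the support. The cost is then $O(m\|\alpha\|_0)$, with at most one new column of $K$.

### 3.2 Notes on the Adaptation to SVM Training

Let $y_i\in\{\pm1\}$ be the labels. The $L_2$-SVM problem of [1] minimizes $a^T\hat Ka$ on the simplex, where

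$$
\hat K_{ij}=y_iy_j\big(k(x_i,x_j)+1\big)+\delta_{ij}/C.
$$

In (1), take $\kappa=1$, $\lambda=1/C$, $b=2y$, the constraints $y_i\alpha_i\ge0$, and no equality. The non-zero feasible points have the form $\alpha_i=ty_ia_i$, with $t>0$ and $a$ in the simplex, and

$$
\max_{t>0}g(\alpha)=\max_{t>0}\,(2t-t^2a^T\hat Ka)=\frac1{a^T\hat Ka}.
$$

Thus $1/g_n$ is the best value of the SVM problem with $n$ support vectors. Any $\alpha$ with $g(\alpha)\ge\gamma>0$ normalizes to a point with the same support and $a^T\hat Ka\le1/\gamma$.

After normalization, steps involving the index $0$ are toward or away steps. Steps within a class are the SWAP steps of [1]. Steps between the classes raise or lower two weights together.

Choosing instead $\kappa=0$ and the equality $\sum_i\alpha_i=0$ gives the SVM with an unregularized bias, and $\lambda=0$ gives the hard margin. Problem (1) also contains kernel minimum enclosing balls, kernel quadrature with convex weights, and best $n$-term approximation by the functions $k(x_i,\cdot)$ in the kernel norm.

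## 4 Analysis of the Penalized SWAP Method

We work with a positive semidefinite matrix $K$ under two hypotheses.

**B1.** The feasible set is non-empty and $g$ is bounded above on it.

**B2.** There is a non-decreasing function $\Lambda\ge1$ on the non-negative integers, with $\Lambda(M)^2=o(M)$, for which the following holds. Let $Y\subset[m]$. Let $F:Y\cup O\to\mathbb R$ satisfy $|F_i-F_j|\le D_{ij}$, vanish on $O$, and have at most $n$ non-zero values. Then

$$
\Big(\sum_{i\in Y}\nu_iF_i\Big)^2\le n\,\Lambda(|Y|)\;\nu^TK\nu \tag{6}
$$

for every $\nu$ supported on $Y$. If the equality constraint is present, this is required only when $\sum_i\nu_i=0$.

Unlike an eigenvalue bound, B2 is not damaged by nearby examples.

**Lemma 1.** *For $0<\sigma<1$, every matrix (4) satisfies B2 with*

$$
\Lambda(M)=\min\{c_\sigma\log^{1+\sigma}(M+2),\ c_{\sigma,d}\},
$$

*where the constants depend only on their subscripts.*

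The proof is in the Appendix. From now on we set

$$
\theta(N)=\frac1{256\,\Lambda(2N)^2},\qquad
\bar N(n)=\max\{N\in\mathbb N:\ N\le38400\,\Lambda(2N)^2\,n\}. \tag{7}
$$

### 4.1 Quality of Stable Points

We first show that the support of a stable point is well separated, and that the gradient varies little on it. In this subsection we use the convention $|\alpha_0|=\infty$ for the coordinate of the extra index $0$, which can absorb any step.

**Lemma 2.** *Let $\alpha$ be $\tau$-stable, with support $I$. Put $\theta=\theta(|I|)$ and $\rho_j=\sqrt\tau/(4|\alpha_j|)$. For distinct $i,j\in I\cup O$,*

$$
D_{ij}\ge2\max(\rho_i,\rho_j),\qquad |u_i-u_j|\le2\sqrt{\theta\tau}\,D_{ij}.
$$

*Proof.* Let $t=\min(|\alpha_i|,|\alpha_j|)$. Both steps $\pm t(e_i-e_j)$ are feasible. Neither enlarges the support, and at least one reduces it. Adding their stability inequalities and using (5) gives $\tau-2t^2D_{ij}^2\le2\theta\tau$. Hence $tD_{ij}\ge\sqrt\tau/2$, which is the first claim.

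It follows that $t'=\sqrt{\theta\tau}/D_{ij}\le t$. The steps $\pm t'(e_i-e_j)$ are therefore feasible and do not enlarge the support. Stability gives $t'|u_i-u_j|-\theta\tau\le\theta\tau$, which is the second claim. ∎

**Proposition 2.** *Suppose B2 holds. Let $\alpha$ be $\tau$-stable, let $N=\|\alpha\|_0$ and $n\ge1$, and put $\Lambda=\Lambda(2\max(N,n))$. Then*

$$
g_n-g(\alpha)+\frac{\tau N}{64\Lambda}\ \le\ 600\,\Lambda\,\tau n. \tag{8}
$$

*In particular, $g(\alpha)\le g_n$ implies $N\le\bar N(n)$.*

*Proof.* Let $\beta$ be feasible, with support $B$ of size at most $n$. It suffices to prove (8) with $g(\beta)$ in place of $g_n$. This is clear if $\beta=\alpha$, so assume otherwise. With the notation of Lemma 2, put

$$
\nu=\beta-\alpha,\qquad Q=\nu^TK\nu,\qquad Y=I\cup B.
$$

*Step 1: a large support forces $Q$ to be large.* Let

$$
I'=\{j\in I:\ D_{ij}\ge\rho_j\ \text{for all } i\in B\}.
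$$

By Lemma 2, the open balls of radius $\rho_j$ around the indices $j\in I$ are disjoint. Each element of $B$ thus excludes at most one index from $I'$. Consequently

$$
I'\cap B=\emptyset,\qquad |I'|\ge N-n,\qquad |Y\setminus I'|\le2n.
$$

Moreover,

$$
\rho_j\le D_{ij}\qquad\text{for } j\in I',\quad i\in(Y\cup O)\setminus\{j\}. \tag{9}
$$

Consider the function equal to $-\operatorname{sign}(\alpha_j)\rho_j$ on $I'$ and to zero elsewhere. It is 1-Lipschitz on $Y\cup O$, by Lemma 2 and (9). Its inner product with $\nu$ is $|I'|\sqrt\tau/4$. Applying (6) gives

$$
Q\ge\frac{(N-n)\tau}{16\Lambda}. \tag{10}
$$

*Step 2: stability bounds the gradient outside the support.* Define

$$
P^\pm=\{i\in Y:\ \pm\nu_i>0\}\cup I'\cup O.
$$

Put $a_i=|\nu_i|$ for $i\in Y$, and $a_0=\infty$. A coordinate in $P^+$ can be increased by $a_i$ without leaving $J_i$, and a coordinate in $P^-$ can be decreased by $a_i$. For a move towards $\beta_i$ this follows from convexity. On $I'$ it follows from $a_i=|\alpha_i|$.

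For distinct $i\in P^+$ and $j\in P^-$, the step of size $t=\min(\sqrt\tau/D_{ij},a_i,a_j)$ is therefore feasible. It adds at most two indices to the support, and $t^2D_{ij}^2\le\tau$. Stability gives $t(u_i-u_j)\le4\tau$, so

$$
u_i-u_j\le\max\{4\sqrt\tau D_{ij},\ 4\tau/a_i,\ 4\tau/a_j\}.
$$

Set $\zeta_i=0$ on $I'\cup O$, and $\zeta_i=4\tau/a_i$ on the rest of $P^+\cup P^-$. If $j\in I'$, then $4\tau/a_j=16\sqrt\tau\rho_j\le16\sqrt\tau D_{ij}$ by (9), and likewise for $i$. Thus

$$
u_i-u_j\le16\sqrt\tau D_{ij}+\zeta_i+\zeta_j\qquad(i\in P^+,\ j\in P^-). \tag{11}
$$

This also holds when $i=j$.

*Step 3: splitting the gradient.* By Lemma 2 and McShane's extension formula [10], the restriction of $u$ to $I\cup O$ extends to a function $U$ on $Y\cup O$ with Lipschitz constant $2\sqrt{\theta\tau}\le\sqrt\tau$. If $I\cup O$ is empty, take $U=0$. Put $w=u-U$ and

$$
F_j=\max_{i\in P^+}\big(w_i-\zeta_i-17\sqrt\tau D_{ij}\big),\qquad j\in Y\cup O.
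$$

The set $P^+$ is non-empty, since either $O\ne\emptyset$ or $\nu$ is a non-zero vector with sum zero.

The function $F$ has Lipschitz constant at most $17\sqrt\tau$. By definition $F\ge w-\zeta$ on $P^+$, and by (11) $F\le w+\zeta$ on $P^-$. On $I'\cup O$ we have $w=\zeta=0$, so $F$ vanishes there. Hence $F$ has at most $2n$ non-zero values, and

$$
\nu^Tw\le\nu^TF+\sum_{i:\,\nu_i\ne0}|\nu_i|\zeta_i\le\nu^TF+8n\tau.
$$

*Step 4: conclusion.* Apply (6) to $U$ and to $F$, after scaling each by its Lipschitz bound:

$$
g(\beta)-g(\alpha)+Q=\nu^Tu\le\sqrt{4\theta\tau(N+n)\Lambda Q}+\sqrt{578\,\tau n\Lambda Q}+8n\tau.
$$

Using $\sqrt{AQ}\le A+Q/4$ twice gives

$$
g(\beta)-g(\alpha)+Q/2\le4\theta\Lambda\tau(N+n)+586\,\Lambda\tau n.
$$

If $N\ge n$, then $4\theta\Lambda=1/(64\Lambda)$, and (8) follows by inserting (10). If $N<n$, it follows from $Q\ge0$ and $\theta\le1/256$. ∎

### 4.2 Iteration Complexity Bounds

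**Proposition 3.** *Suppose B1 and B2 hold. Fix $n\ge1$ and $\gamma\le g_n$, and write $\bar N=\bar N(n)$. Stop Algorithm 1 as soon as $g(\alpha)\ge\gamma$. Then every iterate, including the last, has at most $2\bar N+2$ non-zero coordinates. If $\gamma\le g_n-\varepsilon$ with $\varepsilon>0$, the number of iterations is at most*

$$
1+\Big(1+\frac{2\bar N}{\theta(2\bar N)}\Big)\log_2\Big(2+\frac{\bar N\tau_0}{\varepsilon}\Big).
$$

*Proof.* The starting point is $\tau_0$-stable, so the first iteration halves $\tau$. Divide the remaining iterations into phases on which $\tau$ is constant.

Each phase starts at a $2\tau$-stable point $\alpha$ with $g(\alpha)<\gamma\le g_n$. Proposition 2 gives $\|\alpha\|_0\le\bar N$ and

$$
g_n-g(\alpha)\le1200\,\Lambda(2\bar N)\,n\tau\le\bar N\tau. \tag{12}
$$

The last inequality holds because $\bar N+1>38400\,\Lambda(2\bar N+2)^2n$, by the maximality of $\bar N$.

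The quantity $V=g_n-g(\alpha)+\tau\|\alpha\|_0$ is thus at most $2\bar N\tau$ at the start of the phase, and it decreases with every step. As long as $g(\alpha)<\gamma$ we have $V\ge\tau\|\alpha\|_0$, so $\|\alpha\|_0\le2\bar N$. The final step adds at most two coordinates.

Every step lowers $V$ by more than $\theta(2\bar N)\tau$. A phase therefore has at most $1+2\bar N/\theta(2\bar N)$ iterations. If $\gamma\le g_n-\varepsilon$, then (12) shows that a phase can start only when $\tau>\varepsilon/\bar N$. This bounds the number of phases. ∎

We can now state the main result.

**Proposition 4 (main result).** *Let $K$ have the form (4), for a Matérn kernel of order $0<\sigma<1$ and arbitrary points of $\mathbb R^d$. Suppose B1 holds. There are constants $C_\sigma$ and $C_{\sigma,d}$, depending only on their subscripts, such that for every $n\ge1$, with*

$$
\ell(n)=\min\{C_\sigma\log^{2+2\sigma}(2n),\ C_{\sigma,d}\},
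$$

*the following statements hold.*

*(a) For every $\tau>0$, every $\tau$-stable point with more than $n\ell(n)$ non-zero coordinates has value greater than $g_n$.*

*(b) If a value $\gamma<g^*$ is attained or exceeded by a feasible point with at most $n$ non-zero coordinates, then Algorithm 1 reaches the value $\gamma$ with at most $n\ell(n)$ non-zero coordinates.*

*(c) For every $\varepsilon>0$, Algorithm 1 reaches the value $g_n-\varepsilon$, with at most $n\ell(n)$ non-zero coordinates, within*

$$
O\big(n\,\ell(n)^2\log(2+n\ell(n)\delta_0/\varepsilon)\big)
$$

*iterations. Here $\delta_0$ is at most the initial optimality gap.*

*Proof.* By Lemma 1 and (7), the constants can be chosen so that $2\bar N(n)+2\le n\ell(n)$ and $1/\theta(2\bar N(n))\le\ell(n)$. Then (a) follows from Proposition 2. Statement (c) and the size bound in (b) follow from Proposition 3. Termination in (b) follows from Proposition 3 applied with $n=m$, since $g_m=g^*$. ∎

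**Remark 1.** Some enlargement of the support is necessary for an efficient method. Let $A$ be the adjacency matrix of a graph on $m$ vertices. For $\eta=c/m$ with $c>0$ small, $K=\frac12(\mathbf 1\mathbf 1^T+\mathrm{Id})+\eta A$ is a Laplace kernel matrix, because a metric this close to an equilateral one is Euclidean. A point of the simplex with at most $n$ non-zero coordinates has $\alpha^TK\alpha\le\frac12+\frac1{2n}$ exactly when it is uniform on an independent set of size $n$. Computing $g_n$ from $K$ is therefore NP-hard.

### 4.3 Smoother Kernels

**Proposition 5.** *Let $k$ be the Gaussian kernel or a Matérn kernel of order $\sigma\ge1$. For every $N\ge2$ there are a problem on the simplex with data in $\mathbb R^{N+1}$, a penalty $\tau>0$, and a point $\alpha$ with $\|\alpha\|_0=N$ and $g(\alpha)<g_2$, such that no SWAP step increases $\Phi_\tau$.*

*Proof.* Let $z_1,\dots,z_N,z$ be orthonormal, and put $z_{N+1}=3z$ and $z_{N+2}=-3z$. Take $x_i=\eta z_i$ and $\kappa=\lambda=0$. Let $\beta=(e_{N+1}+e_{N+2})/2$ and, up to a constant, $g(a)=-(a-\beta)^TK(a-\beta)$. Let $\alpha$ be uniform on $[N]$.

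Write $k(x,x')=1-\varphi(|x-x'|)$. As $r\to0$, $\varphi(r)$ is asymptotic to a positive multiple of $r^2$, or of $r^2\log(1/r)$ when $\sigma=1$. Hence, as $\eta\to0$,

$$
-\frac{g(a)}{2\varphi(\eta)}\ \longrightarrow\ f(a)=\Big|\sum\nolimits_ia_iz_i\Big|^2
$$

uniformly on the simplex. We have $f(\alpha)=1/N$ and $f(\beta)=0$.

By symmetry and concavity, $\alpha$ maximizes $g$ on its face. So steps that preserve the support do not increase $\Phi_\tau$. After any other step, let $N'$ of the first $N$ coordinates be non-zero. At most one of the last two is non-zero; call its value $t$. Then

$$
f\ge(1-t)^2/N'+9t^2\ge\frac1{N'+1/9}.
$$

If $N'=N$, the support grows by one and $f$ falls by at most $1/(9N^2)$. If $N'=N-1$, the support shrinks by at most one and $f$ rises by at least $8/(9N^2)$. The claim follows with $\tau=2\varphi(\eta)/(4N^2)$ and $\eta$ small. ∎

## 5 Relation to Greedy Selection, Kernel Quadrature and Other Results

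**Greedy Selection.** The proof of Proposition 2 compares the gain of an insertion with the cost of a deletion. This plan comes from Zhang's forward-backward method [7] and from replacement methods [6, 8]. Local search with swaps for $\ell_0$-penalized problems is studied in [11].

In [6, 7, 8], the two quantities are bounded through restricted eigenvalues. Here a deleted weight is passed to a nearby example, and eigenvalues are replaced by (6). Instance-wise guarantees without conditioning were known for structured classes such as trees [12] and one-dimensional histograms [13].

**Worst-Case Rates.** Rates better than $1/n$ in squared kernel norm are known for kernel thinning [14], optimal quantization with power kernels [15] and greedy kernel quadrature [16]. The analysis in [17] treats stationary point configurations. These results give rates of decay in $n$, rather than a comparison with the best $n$ points for the given objective.

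Proposition 4 turns any bound on $g^*-g_n$ into an algorithmic one. As an example, consider the simplex with $\lambda=0$. Suppose that for every $r\le1$ the data can be covered by $Ar^{-p}$ balls of radius $r$. We use the stratified sampling argument of Makovoz [18].

For $n\ge A$, split the data into at most $n$ cells of radius $r=(A/n)^{1/p}$. From a cell to which an optimal solution gives mass $q>0$, draw $\lceil nq\rceil$ points according to that solution and share the mass equally among them. This unbiased estimate has at most $2n$ non-zero coordinates. By (3), its variance in the kernel norm is $O(r^{2\sigma}/n)$. Thus

$$
g^*-g_{2n}=O(n^{-1-2\sigma/p}).
$$

Up to logarithmic factors, Algorithm 1 then reaches accuracy $\varepsilon$ with $\varepsilon^{-p/(p+2\sigma)}$ steps and support vectors, in place of $1/\varepsilon$. The constants depend on $A$, $p$ and $\sigma$, but not on $m$ or $d$.

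**Schur Products.** The proof of Lemma 3 writes the Gaussian kernel as the square of another kernel and bounds a trace through a rank. This is the idea behind Vybíral's variant of the Schur product theorem [19]. Applied at every scale, it replaces volume arguments whose constants grow exponentially with the dimension.

## 6 Conclusions

For the Laplace kernel and all Matérn kernels of order below one, SWAP steps with a price on the support follow the best trade-off between objective value and model size. The loss in size is polylogarithmic on every dataset, and constant in fixed dimension.

The guarantee concerns the objective of (1), which for SVMs is the dual objective. It does not cover the upper bounds of the hinge-loss dual, and we have not optimized the constants or tested the method experimentally. We do not know whether the logarithms are necessary in high dimension. Nor do we know whether larger exchanges give a similar result for smoother Matérn kernels in fixed dimension.

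## Appendix A. Technical Results

Throughout, $0<\sigma<1$ and $Y\subset\mathbb R^d$ is a set of $M$ points. For $F,\nu:Y\to\mathbb R$, write

$$
\nu(F)=\sum_x\nu_xF(x),\qquad \|\nu\|_k^2=\sum_{x,x'}\nu_x\nu_{x'}k(x,x'),
$$

$$
[F]=\max\Big\{\max_x|F(x)|,\ \max_{x\ne x'}\frac{|F(x)-F(x')|}{|x-x'|^\sigma}\Big\}.
$$

Given $F$, let $B=\{F\ne0\}$ and $S=Y\setminus B$. The distance to an empty set is infinite.

Order $B$ by farthest-first traversal [20], so that each point is as far as possible from its predecessors. Let $r_b$ be this distance, with $r_b=\infty$ for the first point. The set $B(r)=\{b:r_b>r\}$ is an initial segment of the order. Its points are more than $r$ apart, and every point of $B$ is within $r$ of it.

### A.1 Interpolation in Arbitrary Dimension

**Lemma 3.** *If $[F]\le1$ and $|B|\le n$, then $\nu(F)^2\lesssim n\log^{1+\sigma}(2M)\,\|\nu\|_k^2$ for every $\nu$.*

*Proof.* We may assume $n\ge1$. Fix $\nu$ and $0<\eta\le1/2$, and put

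$$
L^2=128\ln(2M/\eta^2),\qquad \|\nu\|_*=\max_{[F']\le1}\nu(F').
$$

We will prove

$$
|\nu(F)|\lesssim L^\sigma\sqrt{n\log(L/\eta)}\;\|\nu\|_k+L^\sigma\eta^{\sigma(1-\sigma)}\|\nu\|_*. \tag{13}
$$

This suffices. Take $\eta=(2M)^{-q}$, with $q$ large in terms of $\sigma$. Then (13) becomes

$$
|\nu(F)|\le A\sqrt n\,\|\nu\|_k+\frac{\|\nu\|_*}{2\sqrt M},\qquad A^2\lesssim\log^{1+\sigma}(2M).
$$

Maximizing over $F$ with $n=M$ gives $\|\nu\|_*\le2A\sqrt M\|\nu\|_k$. Substituting back gives $|\nu(F)|\le2A\sqrt n\|\nu\|_k$.

*Step 1: scales.* Let $\|\nu\|_t^2=\sum_{x,x'}\nu_x\nu_{x'}e^{-|x-x'|^2/(4t^2)}$. For each $l\ge0$, choose $t_l\in(2^{-l-1},2^{-l}]$ at which $\|\nu\|_t^2$ is at most its average over this interval under the mixing measure in (2). Then

$$
\sum_{l\ge0}t_l^{2\sigma}\|\nu\|_{t_l}^2\lesssim\|\nu\|_k^2. \tag{14}
$$

Put $t_{-1}=t_0$, so that $t_l\le t_{l-1}<4t_l$ for all $l\ge0$.

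Let $\pi(z)$ be a point of $Y$ nearest to $z$, with ties broken in a fixed order. Let $Z,Z'$ be independent standard Gaussian vectors. For distinct $x,x'\in Y$, the event $\pi(x+tZ)=x'$ implies $2t\langle Z,x'-x\rangle\ge|x-x'|^2$. Therefore

$$
\Pr[\pi(x+tZ)=x']\le e^{-|x-x'|^2/(8t^2)}. \tag{15}
$$

Let $F_l(x)=F(x)$ if $\operatorname{dist}(x,S)>2Lt_l$, and $F_l(x)=0$ otherwise. Then $|F_l-F|\le(2Lt_l)^\sigma$. Put $F_{-1}=0$ and

$$
\Psi_l(x)=\mathbb E\,F_l(\pi(x+t_lZ)).
$$

By (15), $\Psi_l\to F$ on $Y$. Hence $F=\sum_{l\ge0}(\Psi_l-\Psi_{l-1})$ on $Y$.

*Step 2: the contribution of one scale.* Fix $l$, and write $t=t_l$ and $a=a_l=12(Lt)^\sigma$. For $z\in\mathbb R^d$, define

$$
z'=z+(t_{l-1}^2-t^2)^{1/2}Z',\qquad W=F_l(\pi(z))-F_{l-1}(\pi(z')).
$$

Let $\tilde h(z)$ be the expectation of $W$ over $Z'$. Let $h(z)$ be the same expectation with $W$ clipped to $[-a,a]$.

Now take $z=x+tZ$ with $x\in Y$, so that $\mathbb EW=\Psi_l(x)-\Psi_{l-1}(x)$. Let $R=\max(|\pi(z)-x|,|\pi(z')-x|)$. For $l\ge1$,

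$$
|W|\le(2Lt)^\sigma+(8Lt)^\sigma+2R^\sigma\le a\max\{1,R/(Lt)\}.
$$

The final bound also holds for $l=0$, where $|W|\le1\le a$. Applying (15) at the scales $t$ and $t_{l-1}<4t$, we get

$$
\mathbb E[W^2;\,R>Lt]\le2Ma^2\sup_{\rho\ge1}\rho^2e^{-\rho^2L^2/128}=\eta^2a^2. \tag{16}
$$

In particular $\mathbb EW^2\le2a^2$, and clipping changes $\mathbb EW$ by at most $\eta a$.

At level $0$, call the points of $S$ *quiet*. At a level $l\ge1$, call $x\in Y$ quiet in either of two cases:

- $\operatorname{dist}(x,S)\le Lt$;
- $\operatorname{dist}(x,S)>9Lt$, and no point of $B$ is at a distance in $(\eta t,Lt]$ from $x$.

Suppose $x$ is quiet and $R\le Lt$. In the first case, and at level $0$, both terms of $W$ vanish. In the second case, $\pi(z)$ and $\pi(z')$ are more than $8Lt$ from $S$. They then belong to $B$ and lie within $\eta t$ of $x$, so $|W|=|F(\pi(z))-F(\pi(z'))|\le\eta^\sigma a$. By (16) and Jensen's inequality,

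$$
\big(\mathbb E\,h(x+tZ)^2\big)^{1/2}\le2\eta^\sigma a\qquad\text{for quiet }x. \tag{17}
$$

*Step 3: the other points have few representatives.* We construct sets $B_l\subset B$ such that every point that is not quiet at level $l$ is within $\eta t_l$ of $B_l$, and

$$
\sum_{l\ge0}|B_l|\lesssim n\log(L/\eta). \tag{18}
$$

Take $B_0=B$. For $l\ge1$, first include all $x$ with $Lt<\operatorname{dist}(x,S)\le9Lt$. Each point of $B$ is included in this way at $O(1)$ levels.

Any remaining point $x$ that is not quiet lies in $B$ and has a neighbour $x'\in B$ with $\eta t<|x-x'|\le Lt$. Choose $b,b'\in B(\eta t/2)$ within $\eta t/2$ of $x$ and $x'$, respectively. Then $b\ne b'$ and $|b-b'|\le2Lt$. Include $b$ in $B_l$.

To count these points, let $T_l=B(\eta t/2)\setminus B(4Lt)$. If $b\notin T_l$, then $b\in B(4Lt)$, which forces $b'\in T_l$. Distinct points of $B(4Lt)$ cannot have the same partner $b'$, since they are more than $4Lt$ apart. So at most $2|T_l|$ points are included. Finally, $b\in T_l$ means $\eta t_l/2<r_b\le4Lt_l$, which holds at $O(\log(L/\eta))$ levels. This proves (18).

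*Step 4: an operator of small rank.* Let $v_x\in L^2(\mathbb R^d)$ be the square root of the density of $x+tZ$. Then

$$
\langle v_x,v_{x'}\rangle=e^{-|x-x'|^2/(8t^2)},\qquad \|v_x-v_{x'}\|\le\frac{|x-x'|}{2t}. \tag{19}
$$

The operator $\sum_x\nu_x\,v_x\otimes v_x$ therefore has Hilbert-Schmidt norm $\|\nu\|_t$.

Let $H$ be multiplication by $h$, and let $P$ be the orthogonal projection onto the span of $\{Hv_b:b\in B_l\}$. Define

$$
G_l(x)=\langle v_x,PHv_x\rangle.
$$

The operator $PH$ has norm at most $a$ and rank at most $|B_l|$. The Cauchy-Schwarz inequality for Hilbert-Schmidt operators gives

$$
|\nu(G_l)|\le a_l\sqrt{|B_l|}\;\|\nu\|_{t_l}. \tag{20}
$$

Put $E_l=\Psi_l-\Psi_{l-1}-G_l$. If $x$ is quiet, then $\|Hv_x-PHv_x\|\le\|Hv_x\|\le2\eta^\sigma a$ by (17). Otherwise, for some $b\in B_l$, it is at most $\|H(v_x-v_b)\|\le\eta a$. Since $\langle v_x,Hv_x\rangle=\mathbb Eh(x+tZ)$, adding the clipping error gives

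$$
|E_l(x)|\le3\eta^\sigma a_l\qquad(x\in Y). \tag{21}
$$

We also need a Lipschitz bound. The values of $\Psi_l-\Psi_{l-1}$ at $x,x'\in Y$ differ by $\langle v_x-v_{x'},\,\tilde h\cdot(v_x+v_{x'})\rangle$. We have $\|\tilde hv_x\|^2\le\mathbb EW^2\le2a^2$, and likewise at $x'$. The values of $G_l$ differ by at most $2a\|v_x-v_{x'}\|$. By (19),

$$
|E_l(x)-E_l(x')|\le3a_l|x-x'|/t_l. \tag{22}
$$

*Step 5: summation.* We have $F=\sum_lG_l+\sum_lE_l$ on $Y$. By (14), (18), (20) and the Cauchy-Schwarz inequality,

$$
\sum_l|\nu(G_l)|\lesssim L^\sigma\sqrt{n\log(L/\eta)}\;\|\nu\|_k.
$$

For $r=|x-x'|>0$, the bounds (21) and (22) give

$$
\sum_l|E_l(x)-E_l(x')|\lesssim L^\sigma\sum_lt_l^\sigma\min(\eta^\sigma,r/t_l)\lesssim L^\sigma\eta^{\sigma(1-\sigma)}r^\sigma.
$$

Here we split the sum at $t_l=r\eta^{-\sigma}$, and both parts are geometric because $0<\sigma<1$. Also $\sum_l|E_l(x)|\lesssim L^\sigma\eta^\sigma$. Thus $[\sum_lE_l]\lesssim L^\sigma\eta^{\sigma(1-\sigma)}$, and (13) follows. ∎

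### A.2 Interpolation in Fixed Dimension

In this subsection constants may also depend on $d$.

**Lemma 4.** *If $[F]\le1$ and $|B|\le n$, then $\nu(F)^2\lesssim n\|\nu\|_k^2$ for every $\nu$.*

*Proof.* Put $L=\sqrt d$. Fix a smooth $\psi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. For $t=2^{-l}$ and $z\in t\mathbb Z^d$, write $\psi_{l,z}(x)=\psi((x-z)/t)$.

Suppose $\operatorname{dist}(z,S)>2Lt$ and some point of $B$ is within $2Lt$ of $z$. Then let $c_l(z)=F(b)$, where $b$ is the first such point in the order. In all other cases let $c_l(z)=0$. Whenever $x\in Y$ and $\psi_{l,z}(x)\ne0$, we have $|c_l(z)-F(x)|\le(3Lt)^\sigma$. Hence $\Psi_l=\sum_zc_l(z)\psi_{l,z}$ converges to $F$ on $Y$.

Put $f_0=\Psi_0$ and, for $l\ge1$,

$$
f_l=\sum_{z,z'}\big(c_l(z)-c_{l-1}(z')\big)\,\psi_{l,z}\,\psi_{l-1,z'}.
$$

The sum runs over the pairs for which $\psi_{l,z}\psi_{l-1,z'}$ is non-zero at some $x\in Y$. Then $f_l=\Psi_l-\Psi_{l-1}$ on $Y$, and every coefficient is $O(t^\sigma)$.

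Let $B_0=B$. For $l\ge1$, let $B_l$ consist of the points $b\in B$ for which $r_b$ or $\operatorname{dist}(b,S)$ lies in $(Lt,12Lt]$. Then $\sum_l|B_l|\le9n$. Consider a pair $z,z'$ and a corresponding point $x$. There are three cases.

- If $\operatorname{dist}(x,S)\le Lt$, the coefficient is zero.
- If $Lt<\operatorname{dist}(x,S)\le6Lt$, then $x\in B_l$.
- If $\operatorname{dist}(x,S)>6Lt$, the coefficient is $F(b)-F(b')$ for two points within $6Lt$ of $x$. Both selection balls contain the ball of radius $Lt$ around $x$, which meets $B(Lt)$. So $b,b'\in B(Lt)$. If $b\ne b'$, the later of them belongs to $B_l$.

Every non-zero coefficient thus has $z$ and $z'$ within $O(t)$ of $B_l$. So $f_l$ has $O(|B_l|)$ terms, and their supports have bounded overlap.

Put $\sigma'=\sigma+d/2$ and fix an integer $q>\sigma'$. Bounding the derivatives of order at most $q$ and using Plancherel's identity, we obtain

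$$
\int|\hat f_l(\omega)|^2w_l(\omega)\,d\omega\lesssim|B_l|,\qquad w_l(\omega)=2^{2l\sigma'}(1+2^{-l}|\omega|)^{2q}.
$$

We have $\sum_l1/w_l(\omega)\lesssim(1+|\omega|^2)^{-\sigma'}$. By the Cauchy-Schwarz inequality, the finite sum $f=\sum_lf_l$ satisfies

$$
\int|\hat f(\omega)|^2(1+|\omega|^2)^{\sigma'}d\omega\lesssim n,
$$

and $f=F$ on $Y$. By (2), the Fourier transform of the kernel is a constant multiple of $(1+|\omega|^2)^{-\sigma'}$. A further application of the Cauchy-Schwarz inequality gives $\nu(f)^2\lesssim n\|\nu\|_k^2$. ∎

### A.3 Proof of Lemma 1

Let $Y$, $F$ and $\nu$ be as in B2, where $Y$ is again a set of indices. Put $D'_{ij}=(2-2k(x_i,x_j))^{1/2}$ and $a=\sqrt{2\lambda}$. Then $D'$ is a pseudometric, $D'\le\sqrt2$, and $D_{ij}\le D'_{ij}+a$ on $Y$.

We may assume $|F_i|\le\sqrt2+a$. Without the equality constraint, this follows from $|F_i|\le D_{i0}=\sqrt{1+\kappa+\lambda}$. With it, the bound holds as soon as $F$ has a zero. If $F$ has no zero, we subtract one of its values, which leaves $\nu^TF$ unchanged and does not enlarge its support.

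For $i\in Y$, define

$$
\tilde F_i=\min_{j\in Y}(F_j+D'_{ij}),\qquad F'_i=\operatorname{sign}(\tilde F_i)\max(|\tilde F_i|-a,0).
$$

Then $F-a\le\tilde F\le F$ and $|\tilde F|\le\sqrt2+a$. Thus $F'$ vanishes wherever $F$ does, $|F-F'|\le2a$, and $|F'|\le\sqrt2$.

The function $F'$ is 1-Lipschitz for $D'$. It therefore depends only on the point $x_i$, and $[F']\lesssim1$ by (3). After merging repeated points, Lemmas 3 and 4 give

$$
(\nu^TF')^2\le n\min\{c'_\sigma\log^{1+\sigma}(2|Y|),\ c'_{\sigma,d}\}\,\|\nu\|_k^2.
$$

The remainder has at most $n$ non-zero values, so $(\nu^T(F-F'))^2\le8n\lambda|\nu|^2$. Since $\nu^TK\nu\ge\|\nu\|_k^2+\lambda|\nu|^2$, inequality (6) follows. ∎
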